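\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\let\hat\widehat
\let\tilde\widetilde

\title{A Short Proof of the Wilks Theorem for Variational Testing in the Functional Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Shang, Sang, Feng and Jin (2024) states that their variational likelihood ratio test, for a block model with functional covariates, is asymptotically chi-square with diverging degrees of freedom. We give a short, self-contained proof. A fourth moment bound controls both the Hessian and the score of the complete-data likelihood, and a first moment bound removes all incorrect labelings. No empirical process theory, fixed point argument or Bahadur representation is used. The proof allows a wider range of smoothing parameters and any average degree of larger order than $\log n$. It covers every strongly consistent label estimator. We verify strong consistency for the variational labels, and for the spectral labels under a rank condition that we show cannot be omitted. The Bahadur representations follow separately, with a smaller remainder.
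\end{abstract}

\section{Introduction}

The stochastic block model (SBM) of \citet{holland} explains the edges of a network by hidden community labels. Its likelihood is a sum over exponentially many labelings, so one usually maximizes a mean-field lower bound instead. \citet{bickel} proved that the resulting estimator behaves as though the labels had been observed, and \citet{weng} developed the method for labels that depend on vector covariates.

\citet{ssfj}, henceforth SSFJ, attach a curve to each node and let it influence the label through a multinomial regression with unknown slope functions. Their main result (Theorem 5.6) is the null distribution of a penalized likelihood ratio statistic evaluated at the variational estimator. The text available to us describes their method but does not contain the proofs, so we compare with that description and with the published arguments behind it. There are three components. The complete-data estimator is analyzed by contraction mapping and a functional Bahadur representation. In the closest precedent, \citet{shangcheng}, this representation requires a uniform empirical process bound and a preliminary convergence rate (their Lemma 3.4, Proposition 3.5 and Theorem 3.6); recent work on functional testing also passes through such a representation \citep{mostafaiy}. The variational estimator is then compared with the complete-data one in the manner of \citet{bickel}, whose proof studies the profile likelihood as a function of the confusion matrix. Finally, the labels are recovered using the entrywise eigenvector bound of \citet{eldridge}.

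Our proof needs none of these results. First, the design operator of a single observation has fourth moment $O((nh)^{-2})$, where $1/h$ is the effective dimension. By Cauchy--Schwarz, this keeps the Hessian close to the identity on a large ball, so the log likelihood ratio is nearly half the squared norm of the score. The same moment bounds give the limit law of that norm. Second, the square root of the likelihood ratio of a wrong labeling is bounded, uniformly in the parameter, by a product of independent variables whose mean takes one line to estimate. It follows that the variational estimator minimizes the complete-data criterion to within $n^{-2}$ and that its own labels are exactly right. Third, a short leave-one-out argument handles the spectral labels. This last step is the only one that uses matrix concentration or eigenspace perturbation.

The individual devices are known. Localization by convexity is classical \citep{hjort}. Hessian comparison for logistic losses appears in \citet{bach} and \citet{marteau}, and Wilks expansions by trapping the likelihood between two quadratics appear in \citet{spokoiny}. Gaussian replacement for squared norms is used by \citet{xu}. The two-sided bound on the variational criterion is inequality (3) of \citet{bickel}. Counting label errors modulo the symmetries of the block matrix follows \citet{mariadassou}. Bracketing square roots of likelihood ratios is in the spirit of \citet{wong}, and the exponent $1/2$ is used for block models by \citet{zhangzhou}. Exact recovery by variational labels is known without covariates \citep{gaucher}. The leave-one-out method is that of \citet{abbe}, and spectral exact recovery at these degrees is known from \citet{su} and \citet{lei}. Our contribution is to reduce the theorem of SSFJ to a few direct estimates of these kinds.

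Sections \ref{sec:model} and \ref{sec:test} recall the model and the test, and Section \ref{sec:alg} defines the label estimators. Section \ref{sec:theory} states the results. It also explains a misprint and a missing rank condition in the original statements. Section \ref{sec:concl} concludes. Complete proofs are in the supplementary material that follows the references.

\section{Functional Stochastic Block Model}\label{sec:model}

Fix $K,m\ge1$. Let $X_1,\dots,X_n$ be i.i.d.\ random elements of $L^2[0,1]$, and let $\HH=\RR^K\times(H^m[0,1])^K$, where $H^m$ is the Sobolev space. For $\eta=(\alpha,\beta)\in\HH$ put
\[
R_i\eta=\alpha+\int_0^1X_i(t)\beta(t)\,dt\in\RR^K,\qquad
W_{ia}(\eta)=\exp\{(R_i\eta)_a-\Psi(R_i\eta)\},\quad 0\le a\le K,
\]
where $\Psi(x)=\log(1+\sum_{k=1}^Ke^{x_k})$ and the coordinate with index $0$ is zero by convention. The parameter is $\theta=(B,\eta)$, with $B\in[0,1]^{(K+1)\times(K+1)}$ symmetric. Given the curves, the labels $Z_i\in\{0,\dots,K\}$ are independent with probabilities $W_{ia}(\eta)$. Given curves and labels, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli$(B_{Z_iZ_j})$ variables, and $A_{ii}=0$. Only $A$ and $X$ are observed.

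A permutation $\sigma$ of $\{0,\dots,K\}$ relabels the parameter: $\sigma(\theta)$ has entries $B_{\sigma(a)\sigma(b)}$ and $\eta_{\sigma(a)}-\eta_{\sigma(0)}$, so that $W_{ia}(\sigma(\eta))=W_{i\sigma(a)}(\eta)$. The number of permutations fixing $\theta$ is $\mathrm{per}(\theta)$.

\section{Variational Nonparametric Testing}\label{sec:test}

Let $J(\beta)=\int_0^1|\beta^{(m)}|^2$, with bilinear form $J(\cdot,\cdot)$; throughout, $|\cdot|$ is the Euclidean norm. For a labeling $z$ and a smoothing parameter $\lambda>0$, the penalized complete-data criterion is $\ell_z(\theta)=G_z(B)+F_z(\eta)$, where
\begin{align*}
G_z(B)&=-\sum_{i<j}\{A_{ij}\log B_{z_iz_j}+(1-A_{ij})\log(1-B_{z_iz_j})\},\\
F_z(\eta)&=\sum_{i}\{\Psi(R_i\eta)-(R_i\eta)_{z_i}\}+\frac\lambda2J(\beta).
\end{align*}
Write $\ell^*=\inf_\theta\ell_Z(\theta)$. The complete-data estimator $\tilde\theta=(\tilde B,\tilde\eta)$ minimizes $\ell_Z$. The variational estimator $\hat\theta=(\hat B,\hat\eta)$, together with $\hat Q$, minimizes
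\[
L(Q,\theta)=\sum_zQ(z)\{\ell_z(\theta)+\log Q(z)\}
\]
over $\theta$ and over product probability measures $Q(z)=\prod_iq_{iz_i}$. These estimators are $\hat\theta^{CGM}_{n,\lambda}$ and $\hat\theta^{VAR}_{n,\lambda}$ in SSFJ. Given a consistent estimator $\hat Z$ of the labels, SSFJ test $H_0:\theta=\theta^0$ by
\[
\mathrm{PLRT}_{n,\lambda}=\ell_{\hat Z}(\theta^0)-\ell_{\hat Z}(\hat\theta).
\]

\section{Estimation Algorithms}\label{sec:alg}

We consider two choices of $\hat Z$. The \emph{variational labels} are $\hat Z_i=\arg\max_a\hat q_{ia}$.

The \emph{spectral labels} are those recommended for the test by SSFJ. Let the columns of $U\in\RR^{n\times(K+1)}$ be orthonormal eigenvectors of $A$ for the $K+1$ eigenvalues of largest modulus, and scale each row of $U$ to unit length. Choose $K+1$ distinct centers whose covering radius for the scaled rows is at most $\gamma$ times the least possible, where $\gamma\ge1$ is fixed. Assign each row to a nearest center. This gives a partition, whose parts must still be matched to the labels. SSFJ leave this step implicit; we choose the matching that minimizes $\ell_{\hat Z}(\hat\theta)$.

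\section{Asymptotic Analysis}\label{sec:theory}

The data are generated under $\theta^0=(B^0,\eta^0)$, with $\eta^0$ and the law of $X_1$ fixed. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We abbreviate ``with probability tending to one'' to w.h.p. Set
\[
\Sigma_i=\nabla^2\Psi(R_i\eta^0),\qquad \Omega=\E\Sigma_1,\qquad
V(\beta,\bar\beta)=\E\Big[\Big(\int X_1\beta\Big)^{\!\top}\Sigma_1\Big(\int X_1\bar\beta\Big)\Big].
\]
Let $(\varphi_\nu)_{\nu\ge1}$ be a complete system in $(H^m)^K$, orthogonal for both $V$ and $J$, with $V(\varphi_\nu,\varphi_\nu)=1$ and $J(\varphi_\nu)=\mu_\nu$. Its existence is checked in Section \ref{s:mom}. The following are Assumptions 1--5 of SSFJ.

\begin{assumption}\label{a1}
Almost surely $cI\preceq\Sigma_1\preceq CI$, and $\E[X_1(t)\Sigma_1]=0$ for every $t$.
\end{assumption}
\begin{assumption}\label{a2}
$V(\beta,\beta)>0$ whenever $\beta\ne0$.
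\end{assumption}
\begin{assumption}\label{a3}
For some $\kappa\ge0$ and $\zeta>\kappa+1/2$, $\mu_\nu\asymp\nu^{2\zeta}$ as $\nu\to\infty$ and $\|\varphi_\nu\|_\infty\le C\nu^\kappa$.
\end{assumption}
\begin{assumption}\label{a4}
$\E e^{c\|X_1\|_{L^2}}<\infty$, and $\E(\int X_1f)^4\le C\{\E(\int X_1f)^2\}^2$ for all $f\in H^m$.
\end{assumption}
\begin{assumption}\label{a5}
$B^0=\rho S$, where $\rho=\rho_n\to0$, $n\rho/\log n\to\infty$, and $S$ is a fixed symmetric matrix with entries in $[0,1]$ and pairwise distinct columns.
\end{assumption}

Let $N_{ab}$ count the pairs $i<j$ with $\{Z_i,Z_j\}=\{a,b\}$. The norm of SSFJ is
\[
\|\theta\|^2=\sum_{a\le b}\frac{\E N_{ab}}{B^0_{ab}(1-B^0_{ab})}B_{ab}^2+\|\eta\|^2,\qquad
\|\eta\|^2=n\alpha^\top\Omega\alpha+nV(\beta,\beta)+\lambda J(\beta).
\]
(If a weight is infinite, a finite distance from $\theta^0$ fixes that coordinate at its true value, and we omit it from all sums.) Gradients, Hessians and adjoints refer to the associated inner product. Put
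\[
h=(\lambda/n)^{1/(2\zeta)},\quad r_n=\lambda^{1/2}+h^{-1/2},\quad
w_\nu=\frac1{1+h^{2\zeta}\mu_\nu},\quad m_p=h\sum_{\nu\ge1}w_\nu^p,\quad s=\nabla F_Z(\eta^0).
\]
Our basic rate condition, which is weaker than that of Theorem 5.3 of SSFJ, is
\begin{equation}\label{rate}
\zeta>1,\qquad h\to0,\qquad nh^3\to\infty.
\end{equation}
For the variational estimator we keep the two hypotheses of their Theorems 5.4 and 5.6:
\begin{equation}\label{loc}
\mathrm{per}(\theta^0)=1,\qquad \|\hat\theta-\theta^0\|=O_\PP\big(\sqrt{nh^{2\kappa+1}}\big).
\end{equation}

\begin{remark}
SSFJ print $\|\hat\theta\|$ in place of $\|\hat\theta-\theta^0\|$. We read this as a misprint, because the printed condition never holds. Indeed, optimizing $L(\hat Q,\cdot)$ shows that the overall edge density is a weighted average of the $\hat B_{ab}$. Hence some $\hat B_{ab}\ge c\rho$, and $\|\hat\theta\|^2\ge cn^2\rho\gg n$ w.h.p. We also take Assumption \ref{a5} to be in force in their results on $\hat\theta$; it defines the $\rho_n$ in their Theorem 5.6.
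\end{remark}

Two lemmas settle the problem when the labels are known.

\begin{lemma}\label{lem:score}
Under Assumptions \ref{a1}--\ref{a4} and \eqref{rate}, $\|s\|=O_\PP(r_n)$. If also $\lambda=O(h^{-1/2})$, then
\[
\sqrt{\frac{h}{2m_2}}\Big(\|s\|^2-\frac{m_1}h\Big)\overset d\to N(0,1).
\]
\end{lemma}

\begin{lemma}\label{lem:quad}
Under Assumptions \ref{a1}--\ref{a4} and \eqref{rate}, $\tilde\theta$ exists w.h.p., and
\[
\ell_Z(\theta^0)-\ell^*=\tfrac12\|s\|^2+O_\PP\Big(1+\frac{r_n^3}{h\sqrt n}\Big).
\]
\end{lemma}

The next two results show that not knowing the labels costs nothing.

\begin{proposition}\label{prop:var}
Under Assumptions \ref{a1}--\ref{a5}, \eqref{rate} and \eqref{loc}, the following hold w.h.p.:
\begin{itemize}
\item[(1)] $0\le\ell_Z(\hat\theta)-\ell^*\le n^{-2}$;
\item[(2)] $Z$ is the unique minimizer of $z\mapsto\ell_z(\hat\theta)$, and the variational labels equal $Z$.
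\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:spec}
Under Assumption \ref{a5} with $S$ nonsingular, the spectral partition is the partition into communities w.h.p.
\end{proposition}

Proposition 5.2(2) of SSFJ asserts this conclusion for $n\rho\gg(\log n)^\psi$, $\psi>2$, without a rank condition. In that generality it is false, as Section \ref{s:ex} shows. The rank condition concerns this particular algorithm only; Proposition \ref{prop:var} supplies exact labels for every $S$ allowed by Assumption \ref{a5}.

The following by-product contains Theorems 5.3 and 5.4 of SSFJ and removes two of the three terms in their remainder. It is not used to prove the main theorem.

\begin{theorem}\label{thm:bah}
Under Assumptions \ref{a1}--\ref{a4} and \eqref{rate},
\[
\|\tilde\theta-\theta^0\|=O_\PP(r_n),\qquad
\|\tilde\theta-\theta^0+\nabla\ell_Z(\theta^0)\|=O_\PP(r_n^2/\sqrt n).
\]
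If Assumption \ref{a5} and \eqref{loc} also hold, the same is true of $\hat\theta$.
\end{theorem}

We now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a5} and \eqref{loc} hold, and that
\begin{equation}\label{rate2}
nh^4\to\infty,\qquad nh^{2\zeta+1/2}=O(1).
\end{equation}
Let $\hat Z$ be any estimator with $\PP(\hat Z=Z)\to1$. The variational labels qualify, and so do the spectral labels when $S$ is nonsingular. Then, under $H_0$,
\[
\sqrt{\frac{2h}{m_2}}\Big(\mathrm{PLRT}_{n,\lambda}-\frac{m_1}{2h}\Big)\overset d\to N(0,1).
\]
\end{theorem}

In this sense $(2m_1/m_2)\mathrm{PLRT}_{n,\lambda}$ is approximately chi-square with $m_1^2/(m_2h)$ degrees of freedom. SSFJ require $2\zeta>6\kappa+3$, $n\rho\gg(\log n)^\psi$ for some $\psi>2$, and $h\asymp n^{-\vartheta}$ with
\[
\max\Big\{\frac4{16\zeta-24\kappa-11},\frac2{4\zeta+1}\Big\}<\vartheta<\frac1{6\kappa+5}.
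\]
For such $h$, condition \eqref{rate2} reads $2/(4\zeta+1)\le\vartheta<1/4$. This range contains theirs. Its left endpoint, which they exclude, is the choice that \citet{shangcheng} found optimal for testing with observed responses.

\section{Conclusions}\label{sec:concl}

The null distribution of the variational test follows from convexity and two moment calculations, one for the regression and one for the graph. Like the original theorem, ours concerns a global minimizer of $L$ and assumes the localization in \eqref{loc}. We have not addressed whether that hypothesis can be removed, or whether the iterative fitting algorithm finds such a minimizer.

\newpage
\begin{center}\large Supplementary Material: Proofs\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

Sections \ref{s:mom}--\ref{s:main} prove the main theorem. The last two sections give the by-product and the counterexample. We write $\delta=(nh^2)^{-1/2}$. Under \eqref{rate}, $\delta\to0$ and
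\[
\delta^2r_n^2\le2h^{2\zeta-2}+2(nh^3)^{-1}\to0.
\]
For operators, $\|\cdot\|$ is the Hilbert--Schmidt norm and $\|\cdot\|_\op$ is the operator norm.

\section{Moment bounds}\label{s:mom}

The form $V$ is bounded on $L^2$ and positive definite on the finite-dimensional space $\{J=0\}$. Splitting $\beta$ into its Taylor polynomial of degree $m-1$ and a remainder shows that $V+J$ is equivalent to the squared Sobolev norm. Thus $\HH$ is a Hilbert space. Since $H^m$ embeds compactly in $L^2$, the spectral theorem for $V$ relative to $V+J$ provides the system $(\varphi_\nu)$.

Let $f_\nu=\sqrt{w_\nu/n}\,(0,\varphi_\nu)$ for $\nu\ge1$. Add $K$ orthonormal vectors of the form $(\alpha,0)$, indexed by $1-K\le\nu\le0$, and give them weight $w_\nu=1$. This is an orthonormal basis of $\HH$. Splitting the sums at $\nu=1/h$ gives
\begin{equation}\label{sums}
\sum_\nu w_\nu^p=K+\frac{m_p}h\asymp\frac1h\quad(p=1,2),\qquad
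\sum_{\nu\ge1}w_\nu\nu^{2\kappa}\le Ch^{-2\kappa-1}.
\end{equation}
For $u=(\alpha,\beta)$, Assumption \ref{a1} gives
\begin{equation}\label{cov}
\E[(R_1u)^\top\Sigma_1R_1u]=\alpha^\top\Omega\alpha+V(\beta,\beta)=\frac1n\sum_\nu w_\nu\langle u,f_\nu\rangle^2.
\end{equation}
By Assumptions \ref{a1} and \ref{a4}, $\E|R_1u|^4\le C\{|\alpha|^4+V(\beta,\beta)^2\}$, which is at most $C$ times the square of \eqref{cov}. In particular $\E|R_1f_\nu|^4\le Cw_\nu^2/n^2$. Applying Minkowski's inequality to $\|R_1\|^2=\sum_\nu|R_1f_\nu|^2$, we obtain the two basic bounds
\begin{equation}\label{mom}
\E|R_1u|^4\le\frac{C\|u\|^4}{n^2},\qquad \E\|R_1\|^4\le\frac C{(nh)^2}=\frac{C\delta^2}n.
\end{equation}

\section{Proof of Lemma \ref{lem:score}}

Let $D_i=(1\{Z_i=k\})_{k=1}^K$. Differentiating $F_Z$ gives
\[
s=s_0-\sum_i\xi_i,\qquad \xi_i=R_i^*\{D_i-\nabla\Psi(R_i\eta^0)\},\qquad
\langle s_0,(\alpha,\beta)\rangle=\lambda J(\beta^0,\beta).
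\]
If $\beta^0=\sum_\nu b_\nu\varphi_\nu$, then $\sum_\nu\mu_\nu b_\nu^2=J(\beta^0)<\infty$, so by dominated convergence
\[
\|s_0\|^2=\lambda\sum_{\nu\ge1}(1-w_\nu)\mu_\nu b_\nu^2=o(\lambda).
\]
Given $X_i$, the vector $D_i$ has mean $\nabla\Psi(R_i\eta^0)$ and covariance $\Sigma_i$. By \eqref{cov}, the i.i.d.\ vectors $\xi_i$ have the same mean and covariance as the Gaussian vector $\sum_\nu\sqrt{w_\nu/n}\,g_\nu f_\nu$, where the $g_\nu$ are independent $N(0,1)$. If $y$ has either of these two laws, and $x$ is a sum of at most $n$ independent such vectors, then
\begin{equation}\label{mom2}
\E\langle y,u\rangle^4\le C\|u\|^4/n^2,\qquad \E\|y\|^4\le C/(nh)^2,\qquad \E\|x\|^4\le C/h^2.
\end{equation}
The first two bounds follow from \eqref{mom}, or from the Gaussian fourth moment. The third holds because at most $3n^2$ terms in the expansion of $\|x\|^4$ have nonzero mean. In particular $\|s\|=O_\PP(r_n)$.

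Now replace the $\xi_i$ by independent Gaussian copies, one at a time. Let $y$ be the term being replaced and $x$ the sum of the others. With $\tau=(2\sum_\nu w_\nu^2)^{-1/2}\asymp\sqrt h$, write
\[
\tau\|x+y\|^2=\tau\|x\|^2+\Delta_1+\Delta_2,\qquad \Delta_1=2\tau\langle x,y\rangle,\quad\Delta_2=\tau\|y\|^2.
\]
By \eqref{mom2}, $\E\Delta_1^4\le C/n^2$ and $\E\Delta_2^2\le C/(n^2h)$. For fixed real $t$,
\[
e^{\ii t(\Delta_1+\Delta_2)}=1+\ii t(\Delta_1+\Delta_2)-\tfrac12t^2\Delta_1^2+O(|\Delta_1|^3+|\Delta_1|\Delta_2+\Delta_2^2).
\]
Given $x$, the explicit terms have the same mean under both laws of $y$. The remainder has mean $O(n^{-3/2}h^{-1/2})$. The $n$ replacements therefore change the characteristic function of $\tau\|\sum_i\xi_i\|^2$ by $O((nh)^{-1/2})=o(1)$. For the Gaussian sum, the squared norm has the law of $\sum_\nu w_\nu g_\nu^2$, and Lyapunov's theorem applies since $\tau^3\sum_\nu w_\nu^3\le\tau\to0$. Hence
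\[
\tau\Big(\Big\|\sum_i\xi_i\Big\|^2-\sum_\nu w_\nu\Big)\overset d\to N(0,1).
\]
If $\lambda=O(h^{-1/2})$, then $\E\langle s_0,\sum_i\xi_i\rangle^2\le\|s_0\|^2=o(h^{-1/2})$. Thus $\|s\|^2=\|\sum_i\xi_i\|^2+o_\PP(h^{-1/2})$, and \eqref{sums} finishes the proof.\qed

\section{Proof of Lemma \ref{lem:quad}}\label{s:quad}

Let $H(u)=\nabla^2F_Z(\eta^0+u)$. By \eqref{cov} and the definition of the norm,
\[
H(0)-I=\sum_iY_i,\qquad Y_i=R_i^*\Sigma_iR_i-\E[R_i^*\Sigma_iR_i].
\]
The $Y_i$ are independent and centered, so \eqref{mom} gives $\E\|H(0)-I\|^2=n\E\|Y_1\|^2\le C\delta^2$. As $\Sigma_i\succeq cI$, it follows that w.h.p.
\begin{equation}\label{design}
\sum_i|R_iu|^2\le C\langle u,H(0)u\rangle\le C\|u\|^2\quad\text{for all }u\in\HH.
\end{equation}
The third derivatives of $\Psi$ are bounded on $\RR^K$. By Cauchy--Schwarz and \eqref{design},
\[
|\langle v,\{H(u)-H(0)\}v\rangle|\le C\sum_i|R_iu|\,|R_iv|^2\le C\|u\|\,\|v\|^2\Big(\sum_i\|R_i\|^4\Big)^{1/2}
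\]
for all $u,v$. The last factor is $O_\PP(\delta)$ by \eqref{mom}. On the ball $\mathcal B=\{\|u\|\le4\|s\|+2\}$ we therefore have
\[
\omega:=\sup_{u\in\mathcal B}\|H(u)-I\|_\op=O_\PP(\delta r_n)=o_\PP(1),
\]
and Taylor's formula gives
\begin{equation}\label{trap}
\big|F_Z(\eta^0+u)-F_Z(\eta^0)-\langle s,u\rangle-\tfrac12\|u\|^2\big|\le\tfrac\omega2\|u\|^2,\qquad u\in\mathcal B.
\end{equation}
Suppose $\omega\le1/2$. Then $F_Z(\eta^0+u)\ge F_Z(\eta^0)+1$ on the boundary of $\mathcal B$, and by convexity also outside $\mathcal B$. On $\mathcal B$ the function is continuous and strongly convex, so $F_Z$ has a unique minimizer $\tilde\eta\in\eta^0+\mathcal B$. Minimizing the two quadratics in \eqref{trap} yields
\[
\frac{\|s\|^2}{2(1+\omega)}\le F_Z(\eta^0)-F_Z(\tilde\eta)\le\frac{\|s\|^2}{2(1-\omega)}.
\]
The middle expression is thus $\|s\|^2/2+O_\PP(\delta r_n^3)$.

The graph term is minimized by the edge frequencies $\tilde B_{ab}$ among the $N_{ab}$ pairs of each type. With $\mathrm{kl}$ denoting the Bernoulli Kullback--Leibler divergence,
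\begin{equation}\label{graph}
G_Z(B)-G_Z(\tilde B)=\sum_{a\le b}N_{ab}\,\mathrm{kl}(\tilde B_{ab},B_{ab}),\qquad
2(p-q)^2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\end{equation}
The binomial variance gives $\E[N_{ab}(\tilde B_{ab}-B^0_{ab})^2\mid Z]\le B^0_{ab}(1-B^0_{ab})$. Hence $G_Z(B^0)-G_Z(\tilde B)=O_\PP(1)$.\qed

\section{Proof of Proposition \ref{prop:var}}

Put $M_z=\exp\{\ell^*-\ell_z(\hat\theta)\}$ and $M=\sum_zM_z$, so that $M_Z\le1$. It suffices to show that w.h.p.
\begin{equation}\label{goal}
\sum_{z\ne Z}M_z\le n^{-3}.
\end{equation}
Indeed, the point mass at $Z$ is a product measure, so $L(\hat Q,\hat\theta)\le\ell^*$. Therefore
\[
0\le\mathrm{KL}\big(\hat Q,(M_z/M)_z\big)=L(\hat Q,\hat\theta)-\ell^*+\log M\le\log M\le n^{-3}.
\]
Thus $M\ge1$ and $M_Z\ge1-n^{-3}$, which gives (1) and the first part of (2). Pinsker's inequality gives $\hat Q(Z)>1/2$, so $\hat q_{iZ_i}>1/2$ for every $i$.

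To prove \eqref{goal}, let $\mathcal G$ be the group of permutations with $S_{\sigma(a)\sigma(b)}=S_{ab}$ for all $a,b$, and let $\mathcal O=\{\sigma(Z):\sigma\in\mathcal G\}$. The covariates will exclude the wrong labelings in $\mathcal O$, and the edges will exclude the rest.

\medskip\noindent\emph{Labelings in $\mathcal O$.}
Let $\sigma\in\mathcal G$ differ from the identity. Then $\sigma(\eta^0)\ne\eta^0$, because $\mathrm{per}(\theta^0)=1$. By \eqref{cov}, $R_1\sigma(\eta^0)\ne R_1\eta^0$ with positive probability, so the mean divergence
$k_\sigma=\E\log\{W_{1Z_1}(\eta^0)/W_{1\sigma(Z_1)}(\eta^0)\}$ is positive. The difference
\[
F_{\sigma(Z)}(\eta)-F_Z(\eta)=\sum_i\{(R_i\eta)_{Z_i}-(R_i\eta)_{\sigma(Z_i)}\}
\]
equals $nk_\sigma+o_\PP(n)$ at $\eta^0$, by the law of large numbers. By \eqref{design} and \eqref{loc}, moving to $\hat\eta$ changes it by at most $C\sqrt n\|\hat\eta-\eta^0\|=o_\PP(n)$. Also $G_{\sigma(Z)}(\hat B)\ge\min G_Z$, since relabeling only permutes the entries of $\hat B$. Hence $M_{\sigma(Z)}\le e^{-cn}$ w.h.p.

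\medskip\noindent\emph{Labelings outside $\mathcal O$.}
Fix a small $\epsilon\in(0,1/2)$. We first note that w.h.p.
\begin{equation}\label{box}
|\hat B_{ab}-B^0_{ab}|\le\epsilon B^0_{ab}\ \text{ for all }a,b,\qquad\max_i|R_i\hat\eta|\le\epsilon n\rho.
\end{equation}
For the first bound, $\E N_{ab}\asymp n^2$ and \eqref{loc} give $(\hat B_{ab}-B^0_{ab})^2=o_\PP(\rho/n)=o_\PP(\rho^2)$. For the second, Assumption \ref{a3} and \eqref{sums} give $\|R_i\|^2\le C(1+\|X_i\|_{L^2}^2)/(nh^{2\kappa+1})$. By \eqref{loc} and Assumption \ref{a4}, $\max_i|R_i\hat\eta|=O_\PP(1+\max_i\|X_i\|_{L^2})=O_\PP(\log n)$.

W.h.p.\ every community has at least $cn$ nodes; fix such a $Z$. For $z\notin\mathcal O$, let $y\in\mathcal O$ be nearest to $z$ in Hamming distance, and let $d\ge1$ be that distance. We claim that
\begin{equation}\label{count}
\#\{i<j:S_{z_iz_j}\ne S_{Z_iZ_j}\}\ge cnd.
\end{equation}
Let $\sigma(a)$ be a most frequent value of $z$ on community $a$. It is taken on a subset $\mathcal C_a$ of that community with at least $cn$ nodes. If $S_{\sigma(a)\sigma(b)}\ne S_{ab}$ for some $a,b$, the pairs between $\mathcal C_a$ and $\mathcal C_b$ already number $cn^2$. Otherwise $\sigma$ is injective, because the columns of $S$ are distinct, and so $\sigma\in\mathcal G$. At least $d$ nodes then have $z_i\ne\sigma(Z_i)$. For each of them there is a $b$ with $S_{z_i\sigma(b)}\ne S_{\sigma(Z_i)\sigma(b)}=S_{Z_ib}$, and all pairs joining $i$ to $\mathcal C_b$ are counted. This proves \eqref{count}.

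For a pair $i<j$ write $p=B^0_{y_iy_j}$ and $q=B^0_{z_iz_j}$. Since $y\in\mathcal O$, the edge $A_{ij}$ is Bernoulli$(p)$. On \eqref{box} we have $W_{iz_i}(\hat\eta)/W_{iy_i}(\hat\eta)\le e^{2\epsilon n\rho}$, and so
\[
\Big(\frac{M_z}{M_y}\Big)^{1/2}\le T_z:=e^{\epsilon n\rho d}\prod
\Big\{\frac{(1+\epsilon)q}{(1-\epsilon)p}\Big\}^{A_{ij}/2}
\Big\{\frac{1-(1-\epsilon)q}{1-(1+\epsilon)p}\Big\}^{(1-A_{ij})/2}.
\]
The product is over the at most $nd$ pairs containing a node at which $z$ and $y$ differ. The variable $T_z$ does not involve $\hat\theta$. Given $Z$, its factors are independent, and each has mean at most
\[
\sqrt{pq}+\sqrt{(1-p)(1-q)}+C\epsilon\rho\le1-\tfrac12(\sqrt p-\sqrt q)^2+C\epsilon\rho.
\]
When $p\ne q$, we have $(\sqrt p-\sqrt q)^2\ge c\rho$. Hence \eqref{count} gives $\E(T_z\mid Z)\le e^{-(c-C\epsilon)n\rho d}$, with $c$ and $C$ independent of $\epsilon$. Take $\epsilon\le c/(2C)$. At most $(K+1)!\,(nK)^d$ labelings lie at distance $d$ from $\mathcal O$, and $n\rho\gg\log n$, so
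\[
\E\Big(\sum_{z\notin\mathcal O}T_z\Bigm|Z\Big)\le(K+1)!\sum_{d\ge1}\big(nKe^{-cn\rho/2}\big)^d=o(n^{-2}).
\]
We have shown that $M_y\le1$ on $\mathcal O$ w.h.p. By Markov's inequality, w.h.p.\ $\sum_{z\notin\mathcal O}M_z\le(\sum_{z\notin\mathcal O}T_z)^2\le n^{-4}$. This proves \eqref{goal}.\qed

\section{Proof of Proposition \ref{prop:spec}}

We use two standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \citep[Theorem 1.6]{tropp}. Let $E_k$ be independent centered matrices with both dimensions at most $n$ and $\|E_k\|_\op\le b$. Let $v$ bound the operator norms of $\sum_k\E E_kE_k^\top$ and $\sum_k\E E_k^\top E_k$. With probability at least $1-n^{-2}$, $\|\sum_kE_k\|_\op\le C(\sqrt{v\log n}+b\log n)$.
\item \emph{The $\sin\Theta$ theorem} \citep{dk}. Suppose that each of two symmetric matrices $T,T'$ has $K+1$ eigenvalues of modulus at least $a$, and all others of modulus at most $b<a$. The projections on the leading eigenspaces satisfy $\|\Pi-\Pi'\|_\op\le\|(T-T')\Pi'\|_\op/(a-b)$.
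\end{itemize}

Condition on labels with community sizes $n_a\ge cn$. All estimates below hold w.h.p., uniformly over nodes. The matrix $P=(B^0_{Z_iZ_j})_{i,j\le n}$ has rank $K+1$, and its nonzero eigenvalues have modulus at least $cn\rho$. Bernstein's inequality with $b=1$ and $v=n\rho$ gives $\|A-P\|_\op=o(n\rho)$; the diagonal contributes at most $\rho$. The columns $P_i=Pe_i$ and $A_i=Ae_i$ therefore satisfy $|P_i|\le\rho\sqrt n$ and $|A_i|=o(n\rho)$.

Let $A^{(i)}=A-e_iA_i^\top-A_ie_i^\top$ be $A$ with row and column $i$ set to zero. By Weyl's inequality, $A$ and each $A^{(i)}$ have $K+1$ eigenvalues of modulus at least $cn\rho$, and the others are $o(n\rho)$. Let $\Pi=UU^\top$ and $\Pi_i$ be their leading projections. Then $\Pi_i$ is independent of $A_i$, and $\Pi_ie_i=0$. Writing $AU=U\Lambda$, we also have
\begin{equation}\label{row}
U^\top e_i=\Lambda^{-1}U^\top A_i,\qquad\|\Lambda^{-1}\|_\op\le C/(n\rho).
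\end{equation}
Set $t=\max_i|\Pi_iA_i|/(n\rho)$. Since $(A-A^{(i)})\Pi_i=e_i(\Pi_iA_i)^\top$, the $\sin\Theta$ theorem gives $\|\Pi-\Pi_i\|_\op\le Ct$. Consequently $|\Pi A_j|\le Cn\rho t$, then $|\Pi e_j|\le Ct$ by \eqref{row}, and finally $|\Pi_ie_j|\le Ct$ for all $i,j$.

Given $A^{(i)}$, apply Bernstein's inequality to $\sum_{j\ne i}(A_{ij}-P_{ij})\Pi_ie_j$, with $b=\max_j|\Pi_ie_j|$ and $v=(K+1)\rho$. A union bound over $i$ yields
\[
|\Pi_i(A_i-P_i)|\le C(\sqrt{\rho\log n}+t\log n)=o(n\rho)\,(n^{-1/2}+t).
\]
Thus $t\le n^{-1/2}+o(1)(n^{-1/2}+t)$, which forces $t\le2n^{-1/2}$. It follows that
\[
|\Pi(A_i-P_i)|\le|\Pi_i(A_i-P_i)|+Ct\|A-P\|_\op=o(\rho\sqrt n).
\]
By \eqref{row}, $U^\top e_i=v_{Z_i}+o(n^{-1/2})$, where $v_{Z_i}=\Lambda^{-1}U^\top P_i$ depends on $i$ only through $Z_i$.

Now $U^\top U=I$ gives $\sum_an_av_av_a^\top=I+o(1)$. The square matrix with columns $\sqrt{n_a}\,v_a$ is therefore asymptotically orthogonal. Hence the scaled rows of $U$ are at distance $o(1)$ within a community and $\sqrt2+o(1)$ between communities. The optimal covering radius is $o(1)$, and so is the chosen one. Each of the at most $K+1$ clusters thus lies in a single community. Since they cover all $K+1$ communities, the two partitions coincide.\qed

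\section{Proof of Theorem \ref{thm:main}}\label{s:main}

Condition \eqref{rate2} implies $h\to0$ and $2\zeta+1/2>4$, hence \eqref{rate}. It also gives $\lambda=nh^{2\zeta}=O(h^{-1/2})$ and $r_n\asymp h^{-1/2}$. The variational labels are exact w.h.p.\ by Proposition \ref{prop:var}(2). For nonsingular $S$, the spectral partition is exact by Proposition \ref{prop:spec}, and its parts are matched correctly by Proposition \ref{prop:var}(2).

On the event $\hat Z=Z$, Proposition \ref{prop:var}(1) and Lemma \ref{lem:quad} give
\[
\mathrm{PLRT}_{n,\lambda}=\ell_Z(\theta^0)-\ell^*+o_\PP(1)
=\tfrac12\|s\|^2+O_\PP\Big(1+\frac{h^{-1/2}}{\sqrt{nh^4}}\Big)
=\tfrac12\|s\|^2+o_\PP(h^{-1/2}).
\]
Since $m_2\asymp1$, Lemma \ref{lem:score} completes the proof.\qed

\section{Proof of Theorem \ref{thm:bah}}

Both $\tilde\eta-\eta^0$ and $-s$ lie in the ball $\mathcal B$ of Section \ref{s:quad}, on which $H\succeq I/2$ w.h.p. Hence $\|\tilde\eta-\eta^0\|=O_\PP(r_n)$, and
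\[
\|\tilde\eta-\eta^0+s\|\le2\|\nabla F_Z(\eta^0-s)\|\le2\Big\|\sum_iY_is\Big\|+C\Big(\sum_i|R_is|^4\Big)^{1/2}.
\]
The last step uses Taylor's formula for $\nabla\Psi$ and the dual form of \eqref{design}, namely $\|\sum_iR_i^*x_i\|^2\le C\sum_i|x_i|^2$.

The vector $s+\xi_i$ is independent of $X_i$, and its fourth moment is $O(r_n^4)$ by \eqref{mom2}. Also $|R_i\xi_i|\le C\|R_i\|^2$. So \eqref{mom} gives $\sum_i|R_is|^4=O_\PP(r_n^4/n+\delta^4)$. Next,
\[
\sum_iY_is=\sum_iY_is_0-\sum_{i<j}Y_i\xi_j-\sum_{i>j}Y_i\xi_j-\sum_iY_i\xi_i.
\]
Within each of the first three sums the terms are orthogonal in mean square. By \eqref{mom},
\[
\E\|Y_1u\|^2\le C\E(\|R_1\|^2|R_1u|^2)\le C\|u\|^2/(n^2h),
\]
so these sums have second moment at most $Cr_n^2/(nh)\le Cr_n^4/n$. Given $X$, the last sum has independent centered terms, and its second moment is at most $C\max_i\|R_i\|^2\sum_i\|Y_i\|^2=O_\PP(\delta^3)$. Since $\delta^2\le r_n^4/n$ and $\delta\to0$, we obtain $\|\tilde\eta-\eta^0+s\|=O_\PP(r_n^2/\sqrt n)$.

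The $B_{ab}$ coordinate of $\nabla\ell_Z(\theta^0)$ is $-(N_{ab}/\E N_{ab})(\tilde B_{ab}-B^0_{ab})$. The community sizes are binomial, so $N_{ab}/\E N_{ab}=1+O_\PP(n^{-1/2})$. The variance bound after \eqref{graph} gives $\|\tilde B-B^0\|=O_\PP(1)$. These coordinates therefore add $O_\PP(n^{-1/2})$ to the remainder, which proves the claims for $\tilde\theta$.

Finally, by Proposition \ref{prop:var}(1), both $F_Z(\hat\eta)-F_Z(\tilde\eta)$ and $G_Z(\hat B)-G_Z(\tilde B)$ are at most $n^{-2}$ w.h.p. The first bound puts $\hat\eta-\eta^0$ in $\mathcal B$, where strong convexity gives $\|\hat\eta-\tilde\eta\|^2\le4n^{-2}$. The second, with \eqref{graph}, gives $\|\hat B-\tilde B\|^2\le C/(n^2\rho)$. Thus $\|\hat\theta-\tilde\theta\|=o_\PP(n^{-1/2})$.\qed

\section{The spectral labels can fail for singular $S$}\label{s:ex}

Take $K=2$, any $\eta^0$, any $\rho$ as in Assumption \ref{a5}, and, for a small fixed $\epsilon>0$,
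\[
S=\begin{pmatrix}\epsilon&2\epsilon&0\\2\epsilon&4\epsilon&0\\0&0&1\end{pmatrix}.
\]
The columns are distinct, so Assumption \ref{a5} holds. Condition on $Z$ with $n_a\ge cn$. After reordering the nodes, $A=\mathrm{diag}(A',A'')$, where $A'$ covers communities $0$ and $1$. We use Theorem 5.2 of \citet{leirinaldo}: for a graph on $n$ nodes with independent edges of probability at most $d/n$, where $d\ge\log n$, the adjacency matrix is w.h.p.\ within $C\sqrt d$ of its mean in operator norm, with $C$ absolute.

Apart from the diagonal, each block has a mean of rank one. So w.h.p.\ each block has one eigenvalue of order $n\rho$, and the others are $O(\sqrt{n\rho})$. For $A'$ the others have modulus at most $C\sqrt{\epsilon n\rho}$. The squared eigenvalues of $A''$ sum to twice its number of edges, which is $(1+o_\PP(1))n_2^2\rho$, and the largest contributes only $O(n^2\rho^2)=o(n^2\rho)$. Hence $A''$ has a second eigenvalue of modulus at least $\sqrt{n_2\rho/2}$.

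For small $\epsilon$, the three leading eigenvectors of $A$ are therefore two eigenvectors of $A''$ and the Perron vector of $A'$, which has constant sign. All nonzero rows of $U$ in communities $0$ and $1$ then scale to the same unit vector, so the spectral rule cannot separate these communities.

\end{document}
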